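\documentclass[reqno,12pt]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\bC}{{\mathbb C}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\strain}{\boldsymbol{\varepsilon}}
\newcommand{\kmin}{\kappa_{\min}}
\newcommand{\kmax}{\kappa_{\max}}

\begin{document}

\title[The cost of coefficient jumps]
{The cost of coefficient jumps for virtual element methods in planar elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Virtual element methods, linear elasticity, jump coefficients,
preconditioner, nested dissection, conditional lower bound}

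\begin{abstract}
We study the cost of solving the lowest order virtual element equations of
planar elasticity in terms of the jump $\cJ$ in the coefficients. On a
quasi-uniform, shape regular polygonal mesh of a fixed clamped domain, with $N$
vertices, we give a randomized solver that uses $N\cJ^{\theta}$ arithmetic
operations up to logarithmic factors. Here $\theta=(\omega-2)/(2\omega-2)$, and
$\omega$ is the exponent of the dense linear algebra employed. The classical
exponent $1/2$ thus drops to $1/4$ with ordinary elimination, and below $0.136$
with fast matrix multiplication. Conversely, we reduce dense systems of order $n$
and condition number $\chi$ to two-phase materials on a square grid with
$N\approx n^2$ and $\cJ\approx n^2\chi^2$. Hence $\theta$ cannot be lowered in a
bound of this form, unless dense systems of condition number $n^{\omega-2}$ can
be solved in $n^{\omega-c}$ operations for some $c>0$.
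\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the cost of solving the linear systems that virtual element
methods (VEMs) \cite{basic,BBM} produce for planar elasticity with jump
coefficients:
\begin{equation}\label{eqn:model}
 -\nabla\cdot(\bC\,\strain(u))=f\ \mbox{ in }\Omega,\qquad u|_{\partial\Omega}=0.
\end{equation}
Here $\Omega\subset\R^2$ is a fixed Lipschitz polygon and $\strain(u)$ is the
symmetric gradient. The tensor $\bC$ is constant on each cell of a quasi-uniform,
shape regular polygonal mesh with $N$ vertices. We assume only that it is a
symmetric map on symmetric matrices with eigenvalues in $[\kmin,\kmax]$,
$\kmin>0$. The \emph{jump} $\cJ=\kmax/\kmin$ measures contrast, anisotropy and
near incompressibility together.

For the scalar equation $-\nabla\cdot(\kappa\nabla u)=f$, jumps cost essentially
nothing. Zhu \cite{Zhu} used the auxiliary space method \cite{Xu} to reduce the
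VEM system to linear finite elements, with constants independent of $\kappa$.
The finite element matrix is in turn equivalent to a graph Laplacian \cite{BHV},
for which there are nearly linear time solvers \cite{ST}. It is natural to ask
whether some auxiliary problem does the same for \eqref{eqn:model}, and if not,
what the jumps really cost.

Two general bounds are classical. A constant coefficient preconditioner gives
about $N\cJ^{1/2}$ operations; this square root is familiar from computational
homogenization \cite{EM}, where high contrast remains an active topic
\cite{Ladecky}. Nested dissection \cite{LRT} gives $O(N^{\omega/2})$ operations
if dense matrices of order $n$ are handled in $O(n^\omega)$. Spectral coarse
spaces \cite{GenEO,Zambrano} make the condition number independent of $\cJ$, but
leave a coarse problem whose size depends on the material. The fast truss
solvers of \cite{DS,KPSZ} assume bounded stiffness ratios. On the negative side,
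Kyng and Zhang \cite{KZ} proved that two-dimensional trusses are as hard as
general linear systems. Their trusses have crossing bars and specially chosen
geometry, so the result does not apply to \eqref{eqn:model} on a regular mesh.

In this paper we prove the following, with
\begin{equation}\label{eqn:theta}
 \theta=\frac{\omega-2}{2\omega-2}.
\end{equation}
\begin{enumerate}
\item The lowest order VEM system for \eqref{eqn:model} can be solved by a
randomized algorithm in $N\min\{\cJ,N^{\omega-1}\}^{\theta}$ operations, up to
logarithmic factors (Theorem~\ref{thm:upper}). We have $\theta=1/4$ for
$\omega=3$, and $\theta<0.136$ for $\omega=2.372$. This improves both classical
bounds by a power of $N$ whenever $\cJ=N^{a}$ with $0<a<\omega-1$.
\item Every dense system of order $n$ and condition number $\chi$ reduces to a
two-phase material on a uniform square grid with $N\approx n^2$ and
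$\cJ\approx n^2\chi^2$, up to logarithmic factors (Theorem~\ref{thm:lower}). For
$\chi=n^{\omega-2}$, elimination and conjugate gradients on the normal equations
both take about $n^\omega$ operations. A solver of cost
$N^{1+o(1)}\cJ^{\theta'}$ with $\theta'<\theta$ would beat both by a power of
$n$. For the best available $\omega$ we know of no such method, and in this
conditional sense the exponent \eqref{eqn:theta} is sharp.
\item With a larger but still polynomial jump, a reduction holds for every
conforming Galerkin space containing the bilinear elements, including
$H^1_0(\Omega)^2$ itself (Theorem~\ref{thm:pde}). So the difficulty belongs to
the differential equation and not only to its discretization.
\end{enumerate}
In particular, a solver of almost linear cost that is robust for all two-phase
materials on square grids would solve all polynomially conditioned dense systems
in $n^{2+o(1)}$ operations.

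Our auxiliary problem stiffens the soft material until the jump is $b^2$, where
$b$ is a parameter. Preconditioning with a regularized matrix is a common
device; see for example \cite{DerSid}. We solve the auxiliary problem by nested
dissection with compressed separators, an algorithm that is essentially that of
\cite{HoYing,spaND}. The main task is to bound the ranks and the accumulated
error for arbitrary coefficients. The usual iteration of the Caccioppoli
inequality \cite{BH,BL,FMP} gives ranks proportional to $b^2$ in the plane. We
need ranks proportional to $b$. We obtain them from a discrete version of the
determinant argument with which Li and Wang \cite{LiWang} counted solutions of
polynomial growth.

The reduction builds a mechanical matrix--vector multiplier. That elastic
networks can realize very general responses is known from \cite{CS,GMO}, and our
use of strip shears as variables recalls the bracing problem of \cite{BC}. What
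matters here is that the size of the grid and the jump are small enough to match
the upper bound.

Section~\ref{sec:vem} describes the discretization. Section~\ref{sec:aux}
constructs and analyzes the preconditioner, Section~\ref{sec:lower} contains the
reductions, and Section~\ref{sec:con} lists what remains open. We write
$x\lesssim y$ if $x\le Cy$ with $C$ depending only on $\Omega$, on the mesh
regularity and, in Section~\ref{sec:lower}, on a fixed reference material. We
write $x\simeq y$ if $x\lesssim y\lesssim x$. Costs are counted in exact real
arithmetic, with square roots, rounding and Gaussian samples at unit cost. We
fix $\omega\in(2,3]$ such that products, inverses of positive definite matrices
and QR factorizations of order $n$ cost $O(n^\omega)$. The value $2.372$ is
admissible by \cite{WXXZ,DDH}.

\section{Virtual Element Methods}\label{sec:vem}

Let $\cT_h$ be a partition of $\overline\Omega$ into closed simple polygons,
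called cells. As in \cite{Zhu}, we assume that there is an auxiliary
triangulation.
\begin{enumerate}
\item[({\bf A})] The cells have diameter at most $h$. The mesh $\cT_h$ is refined
by a conforming, shape regular triangulation $\cT_h^c$ with triangles of
diameter $\simeq h$, and every edge of a cell is an edge of $\cT_h^c$.
\end{enumerate}
Then $N\simeq h^{-2}$, and a square of side $h$ meets boundedly many cells and
vertices. Two cells that intersect share a vertex, and a cell that meets
$\partial\Omega$ has a vertex there. We assume throughout that $N$ is larger
than a suitable constant.

A lowest order virtual function is linear on each edge and is determined by its
vertex values. So we identify the VEM space $V_h$ with the space of maps from
the vertices to $\R^2$ that vanish on $\partial\Omega$. On a cell $K$, let
$\Pi_Kv$ be the affine field that has the same vertex average as $v$ and has
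gradient $|K|^{-1}\int_{\partial K}v\otimes\mathbf n$. We use the same letter
for a symmetric matrix and its forms, so that $X(v,w)=v^tXw$ and $X(v)=X(v,v)$.
The VEM stiffness matrix is $A=\sum_KA_K$, where
\begin{equation}\label{eqn:vem}
 A_K(v)=|K|\,\bC_K\strain(\Pi_Kv):\strain(\Pi_Kv)
   +\mu_K\sum_{x\in K}|v(x)-\Pi_Kv(x)|^2 .
\end{equation}
The sum runs over the vertices of $K$, and $\mu_K\in[\kmin,\kmax]$ is any
stabilization weight. The linear system to be solved is
\begin{equation}\label{eqn:linear}
 Au=f_h .
\end{equation}
We say that $\tilde u$ has \emph{relative error} $\epsilon$ if
$\|u-\tilde u\|_A\le\epsilon\|u\|_A$. We write $\cK(BA)$ for the spectral
condition number of $BA$.

We compare $A$ with the unweighted graph Laplacian
\[
 L=\sum_KL_K,\qquad L_K(v)=\sum_{x,y\in K}|v(x)-v(y)|^2 .
\]

\begin{lemma}\label{lem:compare}
Under {\rm({\bf A})}, every $v\in V_h$ and $K\in\cT_h$ satisfy
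\begin{equation}\label{eqn:compare}
 0\le A_K(v)\lesssim\kmax L_K(v),\qquad A(v)\gtrsim\kmin L(v).
\end{equation}
\end{lemma}

\begin{proof}
For the first bound we may subtract the vertex average of $v$ on $K$. Then
$|v(x)|^2\lesssim L_K(v)$ at the vertices and
$h^2|\nabla\Pi_Kv|^2\lesssim L_K(v)$, and the bound follows.

For the second, let $v^c\in H_0^1(\Omega)^2$ be piecewise linear on $\cT_h^c$,
equal to $v$ at the vertices of $\cT_h$ and to $\Pi_Kv$ at any nodes inside a
cell $K$. The inverse inequality gives
\[
 \|\strain(v^c)\|_{0,K}^2\le2|K|\,|\strain(\Pi_Kv)|^2+2|v^c-\Pi_Kv|_{1,K}^2
 \lesssim\kmin^{-1}A_K(v).
\]
By Korn's first inequality,
$L(v)\lesssim|v^c|_{1,\Omega}^2\le2\|\strain(v^c)\|_{0,\Omega}^2$.
\end{proof}

\begin{remark}\rm
The next section uses \eqref{eqn:vem} only through \eqref{eqn:compare}, and the
number of components of $v$ affects only constants. So it also applies to linear
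and bilinear finite elements, and to diffusion with a tensor coefficient.
\end{remark}

\section{Auxiliary Problem Preconditioner}\label{sec:aux}

The forms above are invariant under dilation, so we scale the mesh to $h=1$. For
a parameter $1\le b\le\sqrt N$, define the auxiliary matrix
\[
 A_b=\sum_KA_{b,K},\qquad A_{b,K}=L_K+b^2\kmax^{-1}A_K .
\]
By Lemma~\ref{lem:compare},
\begin{gather}
 L_K(v)\le A_{b,K}(v)\lesssim b^2L_K(v),\label{eqn:local}\\
 b^2\kmax^{-1}A(v)\le A_b(v)\lesssim(1+\cJ/b^2)\,b^2\kmax^{-1}A(v).
 \label{eqn:global}
\end{gather}
Increasing $b$ makes $A_b$ a better preconditioner for $A$. We must find out how
much harder it makes $A_b$ to factorize.

\subsection{Rank estimates}
For a set $Z\subset\R^2$, let $\cN(Z)$ be the set of vertices of the cells that
meet $Z$. We begin with a Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
Let $Z$ be a compact convex set that meets $m$ cells. On a subspace of $V_h$ of
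codimension at most $2$,
\[
 \sum_{x\in\cN(Z)}|v(x)|^2\lesssim m^2\sum_{K\cap Z\ne\emptyset}L_K(v).
\]
If $Z\not\subset\Omega$, this holds on all of $V_h$.
\end{lemma}

\begin{proof}
Link two of these $m$ cells if they share a vertex, and consider the connected
classes. Suppose a class has no vertex on $\partial\Omega$. Then its union meets
$Z$ in a set that is both closed and open in $Z$. Hence $Z\subset\Omega$ and
there is no other class. In this case we require $v$ to vanish at one vertex of
the class.

Now every class has a vertex where $v=0$. Following a chain of distinct linked
cells from that vertex gives $|v(x)|^2\le m\sum_{K\cap Z\neq\emptyset}L_K(v)$
for each of the $O(m)$ vertices $x\in\cN(Z)$.
\end{proof}

Taking $Z\supset\overline\Omega$ and using \eqref{eqn:local}, we obtain
\begin{equation}\label{eqn:spectrum}
 N^{-2}|v|^2\lesssim A_b(v)\lesssim N|v|^2 .
\end{equation}

Fix a point $z\in\R^2$. Let $Q_t=Q_t(z)$ be the closed axis-parallel square with
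center $z$ and side $2t$, let $Q_t^\circ$ be its interior, and put
\[
 E_t(v)=\sum_{K\subset Q_t^\circ}A_{b,K}(v).
\]
The next lemma is the key estimate.

\begin{lemma}\label{lem:decay}
Let $r\ge4$, and let $\cH$ be the space of all $v\in V_h$ such that $A_bv$
vanishes at the interior mesh vertices in $Q_{2r}^\circ$. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $E_r$ relative to $A_b$
on $\cH$. There is a constant $c\gtrsim1$ such that
\[
 \lambda_k\lesssim e^{-ck/b}\qquad\mbox{for all }k .
\]
\end{lemma}

\begin{proof}
Let $r\le t\le2r$ and $v\in\cH$, and put
$R_t(v)=\sum_{K\cap\partial Q_t\ne\emptyset}A_{b,K}(v)$. Since cells have
diameter at most $1$, we have $R_t\le E_{t+2}-E_t$. Let $w$ equal $v$ at the
vertices in $Q_t^\circ$ and vanish at the others. Then
\[
 0=A_b(v,w)=E_t(v)+\sum_{K\cap\partial Q_t\ne\emptyset}A_{b,K}(v,w).
\]
The Cauchy--Schwarz inequality and the upper bound in \eqref{eqn:local} give
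\begin{equation}\label{eqn:flux}
 E_t(v)\lesssim b\,R_t(v)^{1/2}
 \Big(\sum_{x\in\cN(\partial Q_t)}|v(x)|^2\Big)^{1/2}.
\end{equation}

For an integer $1\le i\le r$, cut $\partial Q_t$ into $4i$ straight segments of
length $2t/i\ge2$. Each segment meets $O(r/i)$ cells, and each cell meets
boundedly many segments. Apply Lemma~\ref{lem:poincare} to every segment and use
the lower bound in \eqref{eqn:local}. On a subspace of codimension at most $8i$,
the sum in \eqref{eqn:flux} is then $\lesssim(r/i)^2R_t(v)$. On that subspace of
$\cH$ we conclude that
\begin{equation}\label{eqn:growth}
 E_{t+2}(v)\ge\Big(1+\frac{c_0\,i}{b\,r}\Big)E_t(v),
\end{equation}
with a constant $0<c_0\le1$.

The subspace depends on $t$. Intersecting these subspaces would lose too many
dimensions, so we take determinants. As $\lambda_k\le1$, we may assume that
$k\ge16$ and $\lambda_k>0$. By \eqref{eqn:flux}, $E_r(v)=0$ for every $v\in\cH$
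that vanishes on $\cN(\partial Q_r)$. So $E_r$ has rank $O(r)$ on $\cH$, and
$k\lesssim r$. Therefore
\[
 i:=\min\{\lfloor k/16\rfloor,\lfloor r\rfloor\}\gtrsim k .
\]
Let $W$ be the span of the first $k$ eigenvectors. All $E_t$ with $t\ge r$ are
positive definite on $W$. The eigenvalues of $E_{t+2}$ relative to $E_t$ on $W$
are at least $1$. By \eqref{eqn:growth} and the min-max principle, at least
$k-8i\ge k/2$ of them are at least $1+c_0i/(br)$. Thus
\[
 \log\frac{\det E_{t+2}|_W}{\det E_t|_W}\gtrsim\frac{k^2}{b\,r}.
\]
Sum this over the values $t=r,r+2,\dots$ in $[r,2r]$, of which there are at
least $r/2$. Since $E_t\le A_b$ for every $t$, we get
\[
 \lambda_k^k\le\lambda_1\cdots\lambda_k=\frac{\det E_r|_W}{\det A_b|_W}
 \le e^{-ck^2/b}.\qedhere
\]
\end{proof}

We now set up the separators. Assign the unknowns at a vertex $x$ to the
\emph{site} $(\lfloor x_1\rfloor,\lfloor x_2\rfloor)\in\Z^2$. A site has
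boundedly many unknowns. The matrix $A_b$ couples two sites only if they differ
by at most $1$ in each coordinate. After a translation, all occupied sites lie
in $(0,s_*)^2$, where $s_*\simeq\sqrt N$ is a power of two.

For $s=1,2,4,\dots,s_*$, let $\Gamma_s$ be the set of sites with a coordinate
divisible by $s$. It cuts the plane into \emph{boxes} of side $s$. It consists
of the \emph{corners} $s\Z^2$ and of \emph{sides}, each side being the $s-1$
sites between two adjacent corners. We write $X[I,I']$ for the block of a matrix
$X$ that belongs to two sets of unknowns, and $\sigma_k$ for the $k$th largest
singular value.

\begin{lemma}\label{lem:rank}
There is a constant $C$ such that, for every side $e$ of every $\Gamma_s$ and
every $0<\delta<1$,
\[
 \sigma_{\rho+1}\big(A_b^{-1}[e,\Gamma_s\setminus e]\big)\le\delta
 \qquad\mbox{if }\ \rho\ge C\,b\,\log N\,\log(N/\delta).
\]
\end{lemma}

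\begin{proof}
First let $I$ be a set of vertices in $Q_{r-2}$ and $I'$ a set of vertices
outside $Q_{2r}^\circ$, where $r\ge4$. If $g$ is supported on $I'$, then
$v=A_b^{-1}g$ lies in $\cH$. The cells that meet $Q_{r-2}$ lie in $Q_r^\circ$.
By Lemma~\ref{lem:poincare} with $Z=Q_{r-2}$ and by \eqref{eqn:spectrum}, all
$g$ in a subspace of codimension at most $k+1$ satisfy
\[
 \sum_{x\in I}|v(x)|^2\lesssim N^2E_r(v)\le N^2\lambda_kA_b(v)
 \lesssim N^4\lambda_k|g|^2 .
\]
By Lemma~\ref{lem:decay}, $A_b^{-1}[I,I']$ is therefore within $\delta/N$ of a
matrix of rank $O(b\log(N/\delta))$.

By symmetry we may assume that $e$ carries the vertices in $[1,s)\times[0,1)$.
The open rectangle $(1,s)\times(1-s,s)$ contains no other vertex assigned to
$\Gamma_s$. For $z=(z_1,0)$ put $2r=\min\{z_1-1,s-z_1\}$. If $r\ge4$, then
$Q_{2r}^\circ(z)$ lies in the rectangle and $Q_{r-2}(z)\supset Q_{r/2}(z)$.
Graded geometrically toward the two ends, $O(\log N)$ of the squares
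$Q_{r/2}(z)$ cover all but boundedly many sites of $e$. Split the rows of
$A_b^{-1}[e,\Gamma_s\setminus e]$ among these squares and the remaining sites,
and add the ranks and the errors.
\end{proof}

\subsection{Factorization of the auxiliary problem}
Let $\rho=\lceil C_*b\log^3N\rceil$, where $C_*$ is a large constant. We
construct matrices $S_s$ whose unknowns are grouped by the corners and sides of
$\Gamma_s$. A corner keeps its original unknowns, and a side has at most
$\rho+2$ unknowns. Two groups are coupled only if they lie on the boundary of a
common box of side $s$. We start from $S_1=A_b$, and obtain $S_{2s}$ from $S_s$
in three steps.
\begin{enumerate}
\item[({\bf F1})] Eliminate the four sides and the one corner inside each box of
side $2s$. Call the Schur complement $T$. Each side of $\Gamma_{2s}$ now
consists of two old sides and one old corner.
\item[({\bf F2})] For each side $e$ with more than $\rho+2$ unknowns, let $e'$
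denote all other unknowns of $T$. Multiply $T[e,e']$ by a standard Gaussian
matrix with $\rho+2$ columns. By a QR factorization, find an orthogonal matrix
$[U_e\ W_e]$ such that $U_e$ has $\rho+2$ columns and its range contains the
range of this product. Change to these coordinates on all such sides. Then
delete the couplings between the $W_e$-unknowns and the groups other than $e$.
\item[({\bf F3})] Eliminate the $W_e$-unknowns. This alters only the diagonal
block of $e$. The result is $S_{2s}$.
\end{enumerate}
The eliminations in ({\bf F1}) decouple by boxes, and all three steps preserve
the stated sparsity. The process ends at $s=s_*$ with no unknowns left.

Each elimination expresses an inverse through the Schur complement $S$:
\begin{equation}\label{eqn:block}
 \begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}^{-1}
 =\begin{pmatrix}X_{11}^{-1}&0\\0&0\end{pmatrix}+R^tS^{-1}R,
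 \qquad R=\begin{pmatrix}-X_{21}X_{11}^{-1}&I\end{pmatrix}.
\end{equation}
The preconditioner $B$ is the symmetric operator obtained by nesting these
formulas and the changes of coordinates. Without the deletions it would be
$A_b^{-1}$.

For ({\bf F2}) we use the following case of \cite[Theorem~10.5]{HMT}. Let
$\rho\ge2$, let $G$ be standard Gaussian with $\rho+2$ columns, and let
$\mathsf P$ be the orthogonal projection onto the range of $XG$. Then
\begin{equation}\label{eqn:hmt}
 \mathbb E\,\|(I-\mathsf P)X\|_F\le(1+\rho)^{1/2}
 \Big(\sum_{j>\rho}\sigma_j(X)^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:factor}
The construction of $B$ costs $O(N\rho^{\omega-2})$, and one application costs
$O(N\log N)$. If $C_*$ is large enough, then with probability at least $1-1/N$
the operator $B$ is positive definite and $\cK(BA_b)\le2$.
\end{lemma}

\begin{proof}
At scale $s$ there are $O(N/s^2)$ boxes and sides. Each requires a bounded
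number of operations on matrices of order $O(\min\{s,\rho\})$, since the zero
columns of $T[e,e']$ can be ignored. Summing $(N/s^2)\min\{s,\rho\}^\omega$ over
dyadic $s$ gives the first cost. Summing $(N/s^2)\min\{s,\rho\}^2$ gives the
second.

In the rest of the proof, $C_1,C_2,C_3$ do not depend on $C_*$. There are $O(N)$
compressions in all, each of a matrix of order $O(N)$. By \eqref{eqn:hmt} and
Markov's inequality, with probability at least $1-1/N$ every one of them
satisfies
\begin{equation}\label{eqn:event}
 \|W_e^tT[e,e']\|_F\le N^{C_1}\sigma_{\rho+1}(T[e,e']).
\end{equation}
Assume this. Let $\delta$ be the largest of the singular values
$\sigma_{\rho+1}$ that occur in Lemma~\ref{lem:rank}.

Composing the matrices $U_e$ gives a matrix $U_s$ with orthonormal columns,
one for each unknown of $S_s$. The columns of a group are supported on the
original unknowns of that corner or side. Put
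\[
 \eta_s=\|S_s^{-1}-U_s^tA_b^{-1}U_s\|,\qquad\mbox{so that }\eta_1=0 .
\]
We show by induction that each deletion changes the quadratic form by a factor
in $[1-1/N,1+1/N]$, and that
\begin{equation}\label{eqn:eta}
 \delta+\eta_{2s}\le N^{C_3}(\delta+\eta_s).
\end{equation}
Schur complements and orthogonal changes of coordinates do not enlarge the
interval spanned by the spectrum. So by \eqref{eqn:spectrum} and the induction
hypothesis, the spectrum of $T$ lies in $[N^{-3},N^2]$.

The matrix $T^{-1}$ is a principal submatrix of $S_s^{-1}$. By the support
property of $U_s$, we have $\sigma_{\rho+1}(T^{-1}[e,e'])\le\delta+\eta_s$. The
identity $TT^{-1}=I$ gives
\[
 T[e,e']=-T[e,e]\;T^{-1}[e,e']\;\big(T^{-1}[e',e']\big)^{-1},
\]
and both outer factors have norm at most $\|T\|$. Hence
$\sigma_{\rho+1}(T[e,e'])\le N^4(\delta+\eta_s)$. By \eqref{eqn:event}, the
symmetric matrix $\Delta$ of all entries deleted in ({\bf F2}) satisfies
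\[
 \|\Delta\|\le N^{C_2}(\delta+\eta_s).
\]
If $\|\Delta\|\le N^{-4}$, then the deletion changes the form by a factor in
$[1-1/N,1+1/N]$, and it changes the inverse by at most $2N^6\|\Delta\|$. As
$S_{2s}^{-1}$ is a principal submatrix of the changed inverse,
\eqref{eqn:eta} follows with $C_3=C_2+7$.

There are $O(\log N)$ scales. So the condition $\|\Delta\|\le N^{-4}$ holds at
every scale if $\delta\le\exp(-C_4\log^2N)$ with $C_4$ large enough. By
Lemma~\ref{lem:rank}, this is true for large $C_*$, and the induction is
complete.

Finally, the first term on the right of \eqref{eqn:block} is positive
semidefinite. So a relative error in the form $S^{-1}$ causes at most the same
relative error in the whole inverse. The factors from the deletions therefore
multiply, and $\cK(BA_b)\le\big((N+1)/(N-1)\big)^{O(\log N)}\le2$.
\end{proof}

Balancing the cost of the factorization against the number of iterations gives
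our first main result.

\begin{theorem}\label{thm:upper}
Let $\Omega\subset\R^2$ be a fixed Lipschitz polygon, let $\cT_h$ satisfy
{\rm({\bf A})}, and let $A$ be the clamped VEM matrix \eqref{eqn:vem}. Each of
the following holds with probability at least $1-1/N$.
\begin{enumerate}
\item For $1\le b\le\sqrt N$, the preconditioner $B$ is built in
$O(N(b\log^3N)^{\omega-2})$ operations, is applied in $O(N\log N)$ operations,
and satisfies
\[
 \cK(BA)\lesssim1+\cJ/b^2 .
\]
\item For $0<\epsilon\le1/2$, the system \eqref{eqn:linear} is solved with
relative error $\epsilon$ in
\[
 O\Big(N\,\min\{\cJ,N^{\omega-1}\}^{\theta}\,
 \big(\log^3N+\log N\log(1/\epsilon)\big)\Big)
\]
operations, including the setup, where $\theta$ is given by \eqref{eqn:theta}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Lemma~\ref{lem:factor} and \eqref{eqn:global}. If
$\cJ\le N^{\omega-1}$, take $b=\cJ^{1/(2\omega-2)}\le\sqrt N$. Then
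$b^{\omega-2}=\sqrt{\cJ}/b=\cJ^\theta$, and the preconditioned conjugate
gradient method needs $O(\cJ^\theta\log(1/\epsilon))$ iterations. If
$\cJ>N^{\omega-1}$, apply only ({\bf F1}) to $A$ itself. This is nested
dissection, and its cost is $O(N^{\omega/2})=O(N^{1+(\omega-1)\theta})$.
\end{proof}

\section{Hard Two-Phase Examples}\label{sec:lower}

Fix a positive definite tensor $\bC_0$, for instance an isotropic one with
Poisson ratio $0.3$. In a \emph{two-phase problem}, $\Omega$ is a clamped square
with a uniform square grid, and $\bC_K=\kappa_K\bC_0$ with
$\kappa_K\in\{1,\cJ\}$. Its jump is $\cJ$ up to a constant. We discretize by
\eqref{eqn:vem} with $\mu_K$ a fixed multiple of $\kappa_K$, or by bilinear
finite elements. In both cases $A_K=\kappa_KA_\square$, where $A_\square$ is a
fixed positive semidefinite matrix whose kernel consists of the infinitesimal
rigid motions. We first encode a dense matrix in a framework of bars, and then
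draw the framework with stiff cells.

\subsection{A framework that multiplies by a matrix}
A \emph{framework} has the joints $p\in\{0,\dots,D\}^2$ and a set of bars
$(p,p+\mathbf e)$ with $\mathbf e\in\{(1,0),(0,1),(1,1)\}$. Under a displacement
$d_p=(\alpha_p,\beta_p)$, such a bar has \emph{elongation}
$\mathbf e\cdot(d_{p+\mathbf e}-d_p)$. Let $F(d)$ be the sum of the squared
elongations, plus the sum of $|d_p|^2$ over the joints on the boundary of
$[0,D]^2$.

\begin{lemma}\label{lem:frame}
Let $P\ge2$. Let $H$ be an $n\times n$ matrix with $\|H\|\le1$ whose entries are
odd multiples of $2^{-P}$ in $(-\frac12,\frac12)$. In $O(n^2P^2)$ operations one
can construct a framework with $D\simeq nP$ and a linear map
$d\mapsto\Xi d\in\R^n$, each component of which involves three joints, with the
following properties.
\begin{enumerate}
\item Every displacement $d$ satisfies $|H\,\Xi d|^2\lesssim nP^2F(d)$.
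\item For every $\xi\in\R^n$ there is a displacement $d$, vanishing at the
boundary joints, such that
\[
 \Xi d=\xi,\qquad F(d)=|H\xi|^2/n,\qquad\sum_p|d_p|^2\lesssim nP^4|\xi|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $m=6P+2$ and $D=nm+1$. Divide the interior joints into
$n\times n$ tiles of $m\times m$ joints. Tile $(i,j)$ is the $i$th from the
bottom and the $j$th from the left. Within a tile, number the columns and rows
from $0$ to $m-1$. \emph{Strip} $c$ lies between columns $c-1$ and $c$, and its
\emph{shear} is $x_c=\beta_{(c,0)}-\beta_{(c-1,0)}$. Let $\xi_{ij}=x_2-x_1$ in
tile $(i,j)$, and define $\Xi d=(\xi_{1j})_{j=1}^n$. We insert three kinds of
bars.

First, insert all vertical bars within each tile. Also join columns $0,1,2$ of
each tile to those of the tile above it, if there is one. These columns
distribute the input.

Second, we insert loops that compute averages. Let $I,I'$ be sets of strips with
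$|I|=|I'|\in\{1,2\}$ and $\max I<\min I'$. The \emph{loop} $(I,I')$ consists of
two paths that start at the same joint in column $\min I-1$ and run rightwards
to column $\max I'$. One crosses the strips of $I$ by diagonal bars, the other
those of $I'$, and all their other bars are horizontal. The paths end at the
same joint, do not meet in between, and fit in three rows.

Put $y_1=\frac12$ and $y_l=(y_{l-1}+a_l-1)/2$ for $2\le l\le P$, where
$a_l\in\{1,2\}$. Every odd multiple of $2^{-P}$ in $(0,1)$ arises as $y_P$. In
tile $(i,j)$ choose the $a_l$ so that
\[
 y_P-y_1=H_{ij}.
\]
Let $I_1=\{1,2\}$ and $I_l=\{a_l,2l-1\}$ for $l\ge2$. For $1\le l\le P$, insert
the two loops
\begin{equation}\label{eqn:loops}
 (I_l,\{2l+1,2l+2\})\qquad\mbox{and}\qquad(\{2l+1\},\{2l+2\}).
\end{equation}
Each of these $2P$ loops gets its own band of three rows among rows
$2,\dots,m-1$.

Third, each row of tiles has a \emph{wire} that adds up the products. Within a
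tile it is the simple path
\[
 (0,0)\to(2,0)\to(3,1)\to(2P+1,1)\to(2P,0)\to(m-1,0).
\]
Its second and fourth pieces are diagonal bars, in strips $3$ and $2P+1$, and
the other pieces are horizontal. One horizontal bar joins each end of this path
to the neighboring tile or to a boundary joint.

\emph{Proof of (1).} Let $\zeta_{ij}$ be the sum of the absolute elongations of
the $O(P^2)$ bars with a joint in tile $(i,j)$. Then
$\sum_{i,j}\zeta_{ij}^2\lesssim P^2F(d)$.

Along a column of the tile, $\beta$ varies by at most $\zeta_{ij}$. So going up
a diagonal bar in strip $c$ changes $\alpha$ by $-x_c+O(\zeta_{ij})$. The
horizontal bars of a path change $\alpha$ by at most $\zeta_{ij}$ in total.
Going around the loops \eqref{eqn:loops}, we find
\[
 \sum_{c\in I_l}x_c=x_{2l+1}+x_{2l+2}+O(\zeta_{ij}),\qquad
 x_{2l+1}=x_{2l+2}+O(\zeta_{ij}).
\]
By induction, $x_{2l+1}=x_1+y_l\xi_{ij}+O(\zeta_{ij})$. The constant is uniform
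in $l$, because the previous error is halved at each step. Along the wire, the
tile therefore changes $\alpha$ by
\[
 x_{2P+1}-x_3+O(\zeta_{ij})=H_{ij}\xi_{ij}+O(\zeta_{ij}).
\]
Both ends of each wire are boundary joints. Hence the vector $w$ with entries
$w_i=\sum_jH_{ij}\xi_{ij}$ satisfies $|w|^2\lesssim nP^2F(d)$.

It remains to compare $w$ with $H\Xi d$. Let $\gamma_k\in\R^n$ have the entries
$\xi_{k+1,j}-\xi_{kj}$. These are $O(\zeta_{kj})$, by the vertical bars in
columns $0,1,2$. We have $w_i-(H\Xi d)_i=\sum_{k<i}(H\gamma_k)_i$, and so
\[
 |w-H\Xi d|\le\sum_k|H\gamma_k|\le\sum_k|\gamma_k|
 \lesssim\big(nP^2F(d)\big)^{1/2}.
\]

\emph{Proof of (2).} In tile $(i,j)$ take $\beta$ constant on each column. Let it
be zero on column $0$ and beyond column $2P+2$, and in between determine it by
\[
 x_1=0,\qquad x_2=\xi_j,\qquad x_{2l+1}=x_{2l+2}=y_l\xi_j .
\]
Then $\Xi d=\xi$, no vertical bar is elongated, and $|\beta|\lesssim P|\xi_j|$.
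The loop relations hold exactly. So on each loop we can choose
$|\alpha|\le2|\xi_j|$ with no elongation.

Where the wire enters the tile, set $\alpha$ equal to
\[
 \alpha_{ij}=\sum_{k<j}H_{ik}\xi_k-\frac{j-1}{n}(H\xi)_i ,
\]
and continue through the tile with no elongation. Set all remaining
displacements to zero. The only elongated bars are those by which a wire leaves
a tile on the right. Wire $i$ has $n$ of them, each with elongation
$-(H\xi)_i/n$. Thus $F(d)=|H\xi|^2/n$. Since $\|H\|\le1$, we have
$\sum_i\alpha_{ij}^2\le4|\xi|^2$ for each $j$. Therefore
\[
 \sum_p|d_p|^2\lesssim\sum_{i,j}\big(P^4\xi_j^2+P\alpha_{ij}^2\big)
 \lesssim nP^4|\xi|^2 .\qedhere
\]
\end{proof}

\subsection{Realization on a square grid}
Given a framework, let $\Omega=(-4,9D+4)^2$ with the unit grid. Represent each
joint $p$ by the \emph{hub}
\[
 9p+\Big(\big([-4,4]\times[-1,0]\big)\cup\big([-1,0]\times[-4,4]\big)
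 \cup[0,2]^2\cup[-2,0]^2\Big).
\]
Represent each bar $(p,p+\mathbf e)$ by a square \emph{link}, with coordinates
relative to $9p$ as follows.
\begin{center}
\begin{tabular}{c|c|c}
$\mathbf e$ & link & pins\\\hline
$(1,0)$ & $[4,5]\times[0,1]$ & $(4,0),\ (5,0)$\\
$(0,1)$ & $[0,1]\times[4,5]$ & $(0,4),\ (0,5)$\\
$(1,1)$ & $[2,7]\times[2,7]$ & $(2,2),\ (7,7)$
\end{tabular}
\end{center}
The hubs are pairwise disjoint, and so are the links. A link meets only the hubs
of its two joints, each in one point, its \emph{pin}. Both pins lie on the line
through $9p$ and $9(p+\mathbf e)$. The hub of a boundary joint has a grid edge
on $\partial\Omega$, and no other hub or link meets $\partial\Omega$. We set
$\kappa=\cJ$ on the hubs and links, and $\kappa=1$ elsewhere. For $v\in V_h$
define $d(v)_p=v(9p)$.

\begin{lemma}\label{lem:pixel}
Every $v\in V_h$ satisfies $\cJ F(d(v))\lesssim A(v)$. Conversely, if $d$
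vanishes at the boundary joints, there is $v\in V_h$ that equals $d_p$ on the
hub of $p$, for every $p$, and satisfies
\[
 A(v)\lesssim\cJ F(d)+\sum_p|d_p|^2 .
\]
\end{lemma}

\begin{proof}
A hub or link $G$ has one of finitely many shapes, and its cells are connected
through edges. A rigid motion is determined by its values at two points. So the
kernel of $\sum_{K\subset G}A_K$ consists of the rigid motions, and there is a
rigid motion $\mathbf r_G$ with
\[
 \cJ\,|v(x)-\mathbf r_G(x)|^2\lesssim\sum_{K\subset G}A_K(v)
 \qquad\mbox{at all vertices }x\in G .
\]
For a rigid motion $\mathbf r$, the component $\mathbf e\cdot\mathbf r$ is
constant on lines parallel to $\mathbf e$. Pass from $9p$ through the two pins
to $9(p+\mathbf e)$. This bounds $\cJ$ times the squared elongation of the bar
by a constant times the energy of the link and its two hubs. On a boundary hub,
$v$ vanishes at two vertices, so $\cJ|v(9p)|^2$ is bounded by a constant times
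the energy of that hub. Summation proves the first claim.

For the converse, translate each hub by $d_p$. On each link take the affine
field that matches the hubs at the two pins and whose strain is a multiple of
the identity. That multiple is proportional to the elongation of the bar. Set
$v=0$ at all other vertices. The stiff cells contribute $O(\cJ F(d))$, and the
soft cells contribute $O(\sum_p|d_p|^2)$.
\end{proof}

By a \emph{dense system with parameters $(n,\chi)$} we mean a system $Mx=g$ with
$|g|=1$, where $M$ is a real $n\times n$ matrix, $n\ge2$, with singular values
in $[1/\chi,1]$. Solving it to accuracy $\epsilon\in(0,\frac12)$ means finding
$x$ with $|Mx-g|\le\epsilon$. We can now prove our second main result.

\begin{theorem}\label{thm:lower}
Given a dense system with parameters $(n,\chi)$, let
$P=\lceil\log_2(8n\chi)\rceil$. In $O(N)$ operations one can construct a
two-phase problem with
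\[
 N\simeq n^2P^2,\qquad\cJ=n^2\chi^2P^4,
\]
such that the dense system is solved to accuracy $\epsilon$ by
$O(P^2\log(1/\epsilon))$ solves of \eqref{eqn:linear} with relative error $1/2$,
and $O(N)$ further operations per solve.
\end{theorem}

\begin{proof}
Round the entries of $M/4$ to the nearest odd multiples of $2^{-P}$. The result
$H$ satisfies $\|H-M/4\|\le n2^{-P}\le1/(8\chi)$. So Lemma~\ref{lem:frame}
applies, and $|H\xi|\simeq|M\xi|\ge|\xi|/\chi$. Realize the framework on the
grid, and write $\Xi v$ for $\Xi d(v)$. By Lemmas~\ref{lem:frame} and
\ref{lem:pixel} and the choice of $\cJ$,
\begin{equation}\label{eqn:schur}
 \frac{\cJ}{nP^2}|M\xi|^2\lesssim\min_{\Xi v=\xi}A(v)
 \lesssim\frac{\cJ}{n}|M\xi|^2+nP^4|\xi|^2\lesssim\frac{\cJ}{n}|M\xi|^2 .
\end{equation}
Thus the material is a preconditioner for $M^tM$.

Let $x$ be the current iterate, starting from $0$, and let $y=M^t(g-Mx)$. Solve
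$Au=\Xi^ty$ with relative error $1/2$. Call the result $\tilde u$, and put
$z=\Xi\tilde u$. The upper bound in \eqref{eqn:schur} gives
\[
 \|u\|_A^2=\sup_v\frac{(y\cdot\Xi v)^2}{A(v)}
 \gtrsim\frac n{\cJ}\sup_\xi\frac{(y\cdot\xi)^2}{|M\xi|^2}
 =\frac n{\cJ}|g-Mx|^2 .
\]
Moreover $y\cdot z=A(u,\tilde u)\ge\frac12\|u\|_A^2$, and the lower bound in
\eqref{eqn:schur} gives $|Mz|^2\lesssim nP^2\cJ^{-1}\|u\|_A^2$. An exact line
search in the direction $z$ therefore decreases $|g-Mx|^2$ by
\[
 \frac{(y\cdot z)^2}{|Mz|^2}\gtrsim\frac{\cJ}{nP^2}\|u\|_A^2
 \gtrsim P^{-2}|g-Mx|^2 .
\]
Hence $O(P^2\log(1/\epsilon))$ such steps suffice.
\end{proof}

A line search never increases the residual. So the solver may also be
randomized, with a constant probability of success.

\begin{corollary}\label{cor:sharp}
Suppose that all two-phase problems can be solved with relative error $1/2$ in
$N^{1+o(1)}\cJ^{\theta'}$ operations, for some $\theta'\ge0$. Then dense systems
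with $\chi\le n^{O(1)}$ can be solved to accuracy $\epsilon$ in
$n^{2+o(1)}(n\chi)^{2\theta'}\log(1/\epsilon)$ operations. In particular:
\begin{enumerate}
\item if $\theta'<\theta$, then dense systems with $\chi=n^{\omega-2}$ can be
solved in $O(n^{\omega-c}\log(1/\epsilon))$ operations for some $c>0$;
\item if $\theta'=0$, then all dense systems with $\chi\le n^{O(1)}$ can be
solved in $n^{2+o(1)}\log(1/\epsilon)$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower}. For (1), note that
$2+2(\omega-1)\theta=\omega$.
\end{proof}

\subsection{Finer discretizations and the continuous problem}
In Lemma~\ref{lem:pixel} a single vertex transmits a force, whereas a point has
zero capacity in $H^1$. One might therefore expect the difficulty to disappear
under refinement. It does not, because a checkerboard corner still has stiffness
at least of order $\sqrt{\cJ}$. This scaling is known from the homogenization of
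elastic checkerboards \cite{BK}. We prove the bound that we need.

Keep the geometry above, and let
$a(v,w)=\int_\Omega\kappa\,\bC_0\strain(v):\strain(w)$. For
$v\in H_0^1(\Omega)^2$ and a region $G$, let $\mathbf r_G$ now be the $L^2(G)$
projection of $v$ onto the rigid motions. Redefine $d(v)_p=\mathbf r_G(9p)$,
where $G$ is the hub of $p$.

\begin{lemma}\label{lem:pin}
Every $v\in H_0^1(\Omega)^2$ satisfies $\sqrt{\cJ}\,F(d(v))\lesssim a(v,v)$.
\end{lemma}

\begin{proof}
We use the Korn--Poincar\'e inequality
$\|v-\mathbf r_G\|_{0,G}\lesssim\operatorname{diam}(G)\|\strain(v)\|_{0,G}$ on
dilates of finitely many Lipschitz shapes. Let $z$ be the pin between a hub
$G^+$ and a link $G^-$. Let $\mathcal E$ be the energy of $v$ on the union of
$G^+$, $G^-$ and the unit disc about $z$. For $l\ge0$ put
\[
 O_l=\{2^{-l-2}<|x-z|<2^{-l}\},\qquad O_l^\pm=O_l\cap G^\pm,\qquad
 \delta_l=\mathbf r_{O_l^+}(z)-\mathbf r_{O_l^-}(z).
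\]
Each $O_l^\pm$ is a quarter of $O_l$. Comparing both rigid motions with
$\mathbf r_{O_l}$ gives $|\delta_l|\lesssim\|\strain(v)\|_{0,O_l}$. Comparing
consecutive rigid motions on $O_l^\pm\cap O_{l+1}^\pm$ bounds
$|\delta_{l+1}-\delta_l|$ by the strain on these four stiff quarters. Hence
\[
 \sum_l|\delta_l|^2+\cJ\sum_l|\delta_{l+1}-\delta_l|^2\lesssim\mathcal E .
\]
By the Cauchy--Schwarz inequality,
\[
 |\delta_0|^2=\sum_l\big(|\delta_l|^2-|\delta_{l+1}|^2\big)
 \lesssim\cJ^{-1/2}\mathcal E .
\]
Also $|\mathbf r_{G^\pm}(z)-\mathbf r_{O_0^\pm}(z)|^2\lesssim\cJ^{-1}\mathcal E$.
So $|\mathbf r_{G^+}(z)-\mathbf r_{G^-}(z)|^2\lesssim\cJ^{-1/2}\mathcal E$.

By collinearity, the elongation of a bar is a signed sum of the
$\mathbf e$-components of these mismatches at its two pins. On a boundary hub
$G$, the trace of $v$ vanishes on a grid edge, so Korn's inequality gives
$|\mathbf r_G(9p)|\lesssim\|\strain(v)\|_{0,G}$. Summation completes the proof.
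\end{proof}

\begin{theorem}\label{thm:pde}
Given a dense system with parameters $(n,\chi)$ and $0<\epsilon<\frac12$, one
can construct in $O(N)$ operations a two-phase coefficient with
\[
 N\lesssim n^2\log^2(n\chi/\epsilon),\qquad\cJ\le(n\chi/\epsilon)^{O(1)},
\]
and a load in $L^2(\Omega)^2$, with the following property. Let
$V\subset H_0^1(\Omega)^2$ be any closed subspace that contains the bilinear
finite element space, and let $u\in V$ be the Galerkin solution. If
$\tilde u\in V$ and $\|u-\tilde u\|_a\le\frac12\|u\|_a$, then a solution of the
dense system to accuracy $\epsilon$ is obtained in $O(n)$ operations from the
moments of degree at most one of $\tilde u$ on $O(n)$ hubs.
\end{theorem}

\begin{proof}
Round the $n\times(n+1)$ matrix $\frac14[M,-g]$ to a matrix $H$ of odd multiples
of $2^{-P}$. Choose $P\simeq\log(n\chi/\epsilon)$ so that
$\|4H-[M,-g]\|\le\epsilon/(8\chi)$. The first $n$ columns of $4H$ form a matrix
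with singular values at least $1/(2\chi)$, and the last column has norm at most
$3/2$. So $H$ has a null vector $(x_0,1)$. Moreover,
\begin{equation}\label{eqn:decode}
 |4H(x,1)|\le\epsilon/4\quad\Longrightarrow\quad
 |x|\le4\chi\ \mbox{ and }\ |Mx-g|\le\epsilon .
\end{equation}

Repeat one row of $H$ to make it square; the norm stays below $1$. Apply
Lemma~\ref{lem:frame} and realize the framework on the grid. Take the load
$\ell(v)=(\Xi d(v))_{n+1}$. Lemmas~\ref{lem:frame}(2) and \ref{lem:pixel},
applied to $(x_0,1)$, give a bilinear function $v$ with $\ell(v)=1$ and
$a(v,v)\lesssim nP^4\chi^2$. Hence $\|u\|_a^{-2}\lesssim nP^4\chi^2$.

We have $\ell(\tilde u)=a(u,\tilde u)\ge\frac12\|u\|_a^2$. Define $x$ by
$(x,1)=\Xi d(\tilde u)/\ell(\tilde u)$. By Lemmas~\ref{lem:frame}(1) and
\ref{lem:pin},
\[
 |H(x,1)|^2\lesssim nP^2\cJ^{-1/2}\|u\|_a^{-2}\lesssim n^2P^6\chi^2\cJ^{-1/2}.
\]
Take $\cJ=C(nP^3\chi/\epsilon)^4$ with $C$ large, and apply \eqref{eqn:decode}.
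\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that clamped planar elasticity on meshes satisfying ({\bf A}) can
be solved in $N\cJ^{\theta}$ operations up to logarithmic factors, with
$\theta=(\omega-2)/(2\omega-2)$. We have also shown that a smaller exponent,
even for two-phase materials on a square grid, would give a faster algorithm for
dense linear systems. So the combination of robustness and nearly linear cost
that is available for scalar diffusion cannot extend to all elastic materials
on such meshes, unless polynomially conditioned dense systems can be solved in
almost quadratic time.

The lower bound is conditional, and it meets the upper bound at
$\cJ\approx N^{\omega-1}$. It constrains bounds of the form
$N^{1+o(1)}\cJ^{\theta'}$, but does not exclude bounds of another form for
smaller jumps. The examples use vertices where four cells meet, so they say
nothing about meshes with three cells at each vertex. Our operation counts
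assume exact arithmetic, and we have not tested the preconditioner numerically.
In three dimensions the separators are too large for our balance to improve on
$N\cJ^{1/2}$, and we leave that case open.

\end{document}
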